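# Smooth Tensor Programs of Any Order and Any Scaling Are Functions of One Gaussian Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang (2019) proved that wide networks of standard architecture are Gaussian processes, by writing them in a language of vectors and random matrices with prescribed normalizations. We prove a Master Theorem for a language without these restrictions. Tensors have any order, any index can be summed, any tensor can be multiplied by any real power of the size $n$, and smooth functions and division act entrywise. We assume only that the arguments of nonlinearities do not blow up and that denominators do not degenerate. Then every entry of every tensor is either smaller than all powers of $n$, or has an exact scaling exponent and a nonzero limit law. These limits, for all programs at once, are functions of one family of independent Gaussians indexed by connected diagrams.

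The main step is a gap theorem: when the exponents are half-integers, anything that tends to zero can be multiplied by $\sqrt n$ and still converges. The results allow width, batch size, context length and number of heads to grow together. For a large class of programs, which includes feature-learning training, we also obtain deterministic limits and a central limit theorem.

## 1 Introduction

Neal [13] found the Gaussian process limit of a wide network with one hidden layer, and for two decades his result was extended one architecture at a time. Yang [18] replaced these arguments by a language, NETSOR, and a theorem about all of its programs. He asked whether every infinitely wide random network is a Gaussian process, and he wanted an answer that would survive the next new design.

Since then it is the language that has needed repeated extension. Transposes [19], adaptive optimizers [21] and attention with $1/\sqrt n$ logits [15, 22] each required new rules and a new proof. In the last case the limit is not Gaussian. All of these languages apply random matrices to finitely many vectors, and they prescribe the power of $n$ in front of each sum. Actual networks have batch, token and head axes that grow with the width. They contract activations against each other and choose their own normalizations. The general question is:

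> *Does every computation on large random tensors have a scaling limit, and what is that limit made of?*

**Our Contributions.** We answer this question for smooth computations of fixed length.

1. Every quantity in a stable program is negligible or has a scaling limit, and all limits are functions of one Gaussian field (Theorem 5.1). No normalization is prescribed.
2. Vanishing quantities can be magnified and fed back into the program, any number of times (Corollary 5.2).
3. For programs with the usual normalizations, stability is automatic, matrix products obey a closed rule, and all scalars satisfy a central limit theorem (Theorem 5.4).
4. A fresh random readout always converges to a mixture of Gaussians. It is Gaussian exactly when its kernel is nonrandom (Corollary 5.5).

The proof makes the index set Poisson-sized and constructs an exact derivative with respect to $n^{-1/2}$. This derivative acts on the random variables themselves and obeys a chain rule.

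**Relation of This Paper with [18].** The Zero Stability lemma of [18] says that in NETSOR, a nonnegative average with limit zero is eventually exactly zero. This fails once nonlinearities depend on scalars, and [18] then assumes rank stability. The gap theorem describes what is true in general. Our nonlinearities are smooth, whereas those of [18] need only be measurable, so neither theorem contains the other. Remark 5.6 shows that ours is false for ReLU.

## 2 A Gaussian Field Indexed by Diagrams

Fix finitely many independent arrays of i.i.d. $\mathcal N(0,1)$ variables, each indexed by $\mathbb N^d$ for some $d\ge0$. We call them *seeds*.

**Definition 2.1.** A *diagram* $\alpha$ has a finite set of *inner vertices*, and may also use elements of $\mathbb N$ as vertices, called *roots*. An *edge* is the name of a seed together with a tuple of vertices of the matching length. The diagram has finitely many edges $e$, with multiplicities $\alpha(e)\geq 1$. Isomorphisms rename inner vertices and fix roots, and we identify isomorphic diagrams.

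Two inner vertices are linked if they share an edge. A *component* is a connected class of inner vertices together with the edges that meet it. It is *free* if those edges contain no root. The edges without inner vertices form the *core* $\alpha_0$. A diagram is *connected* if it has one component and an empty core.

If the inner vertices are given distinct values in $\mathbb N$, avoiding the roots that occur, each edge $e$ names a seed entry $\xi_e$. Put $h_\alpha=\prod_e h_{\alpha(e)}(\xi_e)$, where the $h_k$ are the orthonormal Hermite polynomials. For a connected $\gamma$ with $m$ inner vertices and at least one edge, let
$$S_\gamma=n^{-m/2}\sum h_\gamma ,$$
summed over all such assignments with values in $[n]$.

**Definition 2.2.** For each connected $\gamma$ let $G_\gamma\sim\mathcal N(0,|\mathrm{Aut}\,\gamma|)$, independent of each other and of the seeds. For finite $R\subset\mathbb N$, let $\mathcal G_R$ be generated by the seed entries and the $G_\gamma$ whose indices and roots lie in $R$. We write $\mathcal G_{\mathbf i}$ when $R$ is the set of indices in a tuple $\mathbf i$.

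A single inner vertex with no edge is a connected diagram, denoted $\bullet$. Its Gaussian is used only in the proofs.

For example, let $W,x,q,k$ be seeds. Up to negligible terms, $n^{-1/2}(Wx)_i$ is an $S_\gamma$ with root $i$, and $n^{-1/2}q^\top k$ is an $S_{\gamma'}$ with no root. The product $\tanh(n^{-1/2}q^\top k)\,n^{-1/2}(Wx)_i$ tends to $\tanh(G_{\gamma'})G_\gamma$. The free Gaussian $G_{\gamma'}$ is shared by all coordinates $i$, so averaging over $i$ does not remove it.

If $\alpha$ has $k_\gamma$ components isomorphic to $\gamma$, put
$$Q_\alpha=h_{\alpha_0}\prod_\gamma :\!G_\gamma^{k_\gamma}\!:\,,$$
where the colons denote Wick powers. The $Q_\alpha$ with roots in $R$ form an orthogonal basis of $L^2(\mathcal G_R)$, and $\mathbb EQ_\alpha^2=|\mathrm{Aut}\,\alpha|$. Two operations act termwise on expansions in this basis:

- $\mathring a_s^*$ turns the root $s$ into an inner vertex, which is isolated if $s$ lies in no edge.
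- $\mathring a_s$ sums over all ways of turning one inner vertex into a new root $s$.

A tuple or set in a subscript denotes a product of such operators.

## 3 Recap: Taking Limits Line by Line

The proof in [18] conditions a Gaussian matrix on the finitely many products in which it has appeared. It then expresses the limit of the next line through the limits of earlier lines.

Both steps fail in general. After a matrix has been applied to a batch of $n$ independent vectors, conditioning leaves no randomness in it. Also, if $\theta\to0$, the limit of $\theta$ says nothing about a later line $\sqrt n\,\theta$. The logit $n^{-1/2}q^\top k$ has exactly this form.

Each magnification uses one more order of information about all earlier lines. We therefore need an induction hypothesis that carries every order, in every $L^p$.

## 4 EINSOR: A Language for Expressing Tensor Computation

A *tensor* is an array indexed by $[n]^k$ for some $k\ge0$. A *selection* $\pi\mathbf i$ lists coordinates of $\mathbf i$ in a fixed pattern, allowing repetitions and omissions. A function is *tempered* if it is $C^\infty$ and it and each of its derivatives grow at most polynomially. Examples are tanh, sigmoid, GELU and softplus.

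**Definition 4.1.** An EINSOR program is a finite list of lines that does not depend on $n$. Each line creates a tensor $Y$ from seeds $\xi$ or earlier tensors $X$.

- **Input.** $Y_{\mathbf i}=f(\xi^1_{\pi_1\mathbf i},\dots,\xi^m_{\pi_m\mathbf i})$, where $f$ is any Borel function such that each entry has all moments.
- **Nonlin.** $Y_{\mathbf i}=\phi(X^1_{\pi_1\mathbf i},\dots,X^m_{\pi_m\mathbf i})$, with $\phi$ tempered.
- **Sum.** $Y_{\mathbf i}=\sum_{j=1}^nX_{\mathbf ij}$.
- **Scale.** $Y=n^cX$, for any $c\in\mathbb R$.
- **Inverse.** $Y_{\mathbf i}=1/X_{\mathbf i}$ if $|X_{\mathbf i}|\ge1/n$, and $Y_{\mathbf i}=0$ otherwise.

Input supplies constants, non-Gaussian weights, dropout masks and the Kronecker delta $1\{\xi_i=\xi_j\}$. Nonlin and Sum together supply every einsum contraction. An axis of length $kn$ is stored as $k$ tensors, and an axis of length $n^k$ as $k$ indices. Different axes can therefore grow at different polynomial rates.

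An *entry* is the sequence, in $n$, of the variables $X_{\mathbf i}$ at a fixed $\mathbf i$.

**Definition 4.2.** A program is *stable* if both of the following hold.

- (S1) Every entry fed to a non-polynomial $\phi$ or to Inverse is tight.
- (S2) Every limit point in law of an entry fed to Inverse has finite negative moments of all orders.

Polynomials may be applied to anything. We will see that in a stable program the cutoff in Inverse is active with probability $O(n^{-M})$ for every $M$. All statements about limit laws therefore hold for exact division too.

## 5 Computing the Limit of an EINSOR Program

**Theorem 5.1 (EINSOR Master Theorem).** *Fix a stable program. Let $\Gamma$ be the additive group generated by $1/2$ and the exponents in its Scale lines.*

*(a) For each entry $X$, exactly one of the following holds.*

- *$\mathbb E|X|^p=O(n^{-M})$ for all $p\ge1$ and all $M$.*
- *For some $\nu\in\Gamma$, $n^\nu X$ converges in law and with all moments to a limit that is not almost surely zero.*

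*(b) Each tight entry $X=X_{\mathbf i}$ has a limit $Z^X$, which is $\mathcal G_{\mathbf i}$-measurable, has all moments and does not depend on $G_\bullet$. For any tight entries, any tempered $\psi$ and any $M$,*
$$\mathbb E\,\psi(X^1,\dots,X^m)=\mathbb E\,\psi(Z^{X^1},\dots,Z^{X^m})+\sum_\nu c_\nu n^{-\nu}+O(n^{-M}),$$
*where the sum is over finitely many positive $\nu\in\Gamma$. In particular the entries converge jointly in law. An Input entry is its own limit, and the limit of $S_\gamma$ is $G_\gamma$.*

*(c) On tight entries, Nonlin gives $Z^{\phi(X)}=\phi(Z^X)$ and Inverse gives $1/Z^X$. If all entries of $X$ are tight and $Y_{\mathbf i}=n^{-1}\sum_jX_{\mathbf ij}$, then for any $s$ not in $\mathbf i$,*
$$Z^{Y_{\mathbf i}}=\mathbb E\big[Z^{X_{\mathbf is}}\mid\mathcal G_{\mathbf i}\big].$$

The $S_\gamma$ can be appended to any program. Part (b) therefore says that a tight entry is asymptotically a fixed function of the seeds at its own indices and of these statistics. Remark C.1 gives the rule for passing through a Scale line.

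The theorem also applies to the longest stable initial segment of an arbitrary program. So the first failure of stability is either a divergence like an exact power of $n$, or a degenerate denominator.

**Corollary 5.2 (Gap).** *Suppose $\Gamma=\frac12\mathbb Z$. If an entry $X$ tends to zero in probability, then $\sqrt n\,X$ converges in law and with all moments.*

Indeed, the exponent in (a) must be positive, hence at least $1/2$. The magnified entry can now enter a nonlinearity, and the theorem applies again.

We next describe programs for which (S1) can be read off the syntax.

**Definition 5.3.** Give every axis a *type*, such as neuron or sample, and require selections to respect types. A program is *standard* if its seeds have order at least one and its lines are Input, Nonlin, Inverse subject to (S2), or one of the following.

- **Mean.** $Y_{\mathbf i}=n^{-1}\sum_jX_{\mathbf ij}$.
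- **MatMul.** $Y_{\mathbf{ib}}=n^{-c}\sum_{\mathbf j}W_{\mathbf{ij}}X_{\mathbf{jb}}$, with $c=\max(\ell/2,\ \ell-k/2)$.

Here $W=w(\xi)$ is a centered entrywise function of one seed, with all moments. Its axes are split in any way into $k\ge1$ axes $\mathbf i$ and $\ell\ge1$ axes $\mathbf j$. The axes of $\mathbf i$ must have distinct types, none of which occurs in $\mathbf b$.

The case $k=\ell=1$ with $\mathbf b$ empty is the language of [19], with tempered nonlinearities and constant initial scalars.

**Theorem 5.4.** *In a standard program the following hold.*

*(a) Every entry is tight, so the program is stable.*

*(b) For a MatMul line, suppose the indices in $\mathbf i$ are distinct and absent from $\mathbf b$. Let $\mathbf s$ consist of $\ell$ distinct new indices. Then $Z^{Y_{\mathbf{ib}}}=1_{\ell\le k}\hat Z+1_{\ell\ge k}\dot Z$, where*
$$\hat Z=\mathring a^*_{\mathbf s}\big(W_{\mathbf{is}}Z^{X_{\mathbf{sb}}}\big),\qquad \dot Z=\mathbb E\big[W_{\mathbf{is}}\,\mathring a_{\mathbf i}Z^{X_{\mathbf{sb}}}\mid\mathcal G_{\mathbf{ib}}\big].$$
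*Fix $W$, its splitting, $\mathbf i$, and a finite set $B$ disjoint from $\mathbf i$ and $\mathbf s$. Given $\mathcal G_B$, the variables $\hat Z$ with $\mathbf b$ in $B$ are jointly centered Gaussian, with covariance $\mathbb E[w^2]\,\mathbb E[Z^{X_{\mathbf{sb}}}Z^{X'_{\mathbf{sb}'}}\mid\mathcal G_B]$.*

*(c) Every scalar $\theta$ converges almost surely to a constant $\mathring\theta$. The variables $\sqrt n(\theta-\mathring\theta)$ converge jointly, with all moments, to a Gaussian vector, which may be degenerate or have nonzero mean.*

We can now return to the question asked in [18].

**Corollary 5.5 (When the limit is a Gaussian process).** *Let $X^1,\dots,X^m$ be tensors with tight entries in a stable program. Let $v$ be an independent standard Gaussian vector, and fix a tuple $\mathbf b$, possibly empty. The outputs $f^k=n^{-1/2}\sum_jv_jX^k_{j\mathbf b}$ converge jointly in law to the mixture $\mathcal N(0,K)$, where*
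$$K_{kl}=\mathbb E\big[Z^{X^k_{s\mathbf b}}Z^{X^l_{s\mathbf b}}\mid\mathcal G_{\mathbf b}\big]\qquad(s\text{ not in }\mathbf b).$$
*The limit is Gaussian if and only if $K$ is nonrandom. This is the case when the program is standard and $\mathbf b$ is empty.*

*Proof.* Given the program, $f$ is centered Gaussian with covariance $n^{-1}\sum_jX^k_{j\mathbf b}X^l_{j\mathbf b}$. This converges in law to $K$ by Theorem 5.1(c). If the mixture is Gaussian, its fourth moments give $\mathbb E(c^\top Kc)^2=(\mathbb E\,c^\top Kc)^2$ for every vector $c$, so $K$ is nonrandom. The converse is clear, and the last claim is Theorem 5.4(c). ∎

**Remark 5.6 (Necessity of the hypotheses).** Without (S1), a program could compute $\sin n$. Smoothness is also needed. With $\rho=\mathrm{ReLU}$, the entry $n^2\rho(\xi_1)\rho(n^{-1}-\xi_1)$ feeds only tight arguments to $\rho$. It is nonzero with probability of order $1/n$, and all its positive moments are of order $1/n$. This violates Theorem 5.1(a).

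**A Brief Guide to the Appendix.** Appendix A verifies stability for long-context transformers and for training on polynomially many samples. Appendix B builds the calculus, with the gap theorem in B.3. Appendices C and D prove Theorems 5.1 and 5.4.

## 6 Related Works

**Master Theorems.** NETSOR was extended to transposes [19], feature learning [20], adaptive optimizers [21] and non-Gaussian weights [3]. The decomposition into $\hat Z$ and $\dot Z$ comes from this line of work, where [19] also removes rank stability for pseudo-Lipschitz nonlinearities. Non-Gaussian attention limits were observed in [6] and determined for one layer in [15]. Zhu and Li [22] treat deep transformers with finitely many tokens and heads, by adding a rule for $n^{-1/2}q^\top k$ when $q$ and $k$ come from disjoint sets of matrices. These works need less smoothness than we do, but they do not allow general contractions or scalings.

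**Finite-Width Corrections.** Convergence rates for tensor programs are proved in [1, 12], and expansions in the width for particular networks appear in [2, 5]. Wen et al. [17] prove a central limit theorem for programs in which no scalar enters a matrix product. This covers training with polynomial activations. Theorem 5.4(c) removes that restriction for tempered nonlinearities.

**Diagrams and Poisson Calculus.** The asymptotic independence and normality of connected diagrams is due to Janson and Nowicki [8]. Jones and Pesenti [9] use diagrams to analyze polynomial iterations. Our operators $a$ and $a^*$ are the usual Poisson difference and divergence [10, 11], and the return to fixed $n$ is a Poisson–Charlier expansion as in [7]. Götze [4] obtains expansions by comparing neighbouring sizes. An algebra of functionals with expansions in every $L^p$, and a nondegeneracy condition like (S2), are modelled on Watanabe [16]. To our knowledge, the derivative $\mathsf d$ below, its chain rule and the gap theorem are new.

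## 7 Conclusion

A stable smooth computation on large random tensors always has a scaling limit. The limit need not be Gaussian, but it is a function of one Gaussian field that does not depend on the computation. Our programs have fixed length, and their axis lengths are polynomials in $n$. For nonsmooth functions, Remark 5.6 suggests that Poisson variables must join the Gaussian ones. We leave that extension open.

## References

[1] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

[2] E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.

[3] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[4] F. Götze. Asymptotic expansions in functional limit theorems. *J. Multivariate Anal.* 16, 1985.

[5] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR*, 2024.

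[6] J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.

[7] P. Jacquet, W. Szpankowski. Analytical depoissonization and its applications. *Theoret. Comput. Sci.* 201, 1998.

[8] S. Janson, K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90, 1991.

[9] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[10] G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.

[11] G. Last, F. Nestmann, M. Schulte. The random connection model and functions of edge-marked Poisson processes. *Ann. Appl. Probab.* 31, 2021.

[12] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

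[13] R. Neal. *Bayesian Learning for Neural Networks*. PhD thesis, Toronto, 1995.

[14] J. Pennington, P. Worah. Nonlinear random matrix theory for deep learning. NeurIPS, 2017.

[15] M. Sakai, R. Karakida, M. Imaizumi. Infinite-width limit of a single attention layer: analysis via tensor programs. 2025.

[16] S. Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. *Ann. Probab.* 15, 1987.

[17] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[18] G. Yang. Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478.

[19] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[20] G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

[21] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.

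[22] T. Zhu, J. Li. Infinite-width limit of transformers via tensor programs. arXiv:2612.43392.

## A Writing Architectures in EINSOR

**Transformers with $n$ Tokens and $1/\sqrt n$ Logits.** Let $x_{ib}$ be coordinate $i$ of token $b$ after layernorm with a positive regularizer, so that $n^{-1}\sum_ix_{ib}^2\le1$. Form queries and keys with fresh Gaussian matrices of variance $1/n$, and let $\sigma_{bb'}=n^{-1/2}\sum_iq_{ib}k_{ib'}$. Conditioning on $x$ gives $\mathbb Ee^{t\sigma}\le(1-t^2/n)^{-n/2}$ for $n>t^2$. Hence $\sigma$ is tight and $\mathbb Ee^{tZ^\sigma}\le e^{t^2/2}$.

It follows that the division in $e^\sigma=1/\mathrm{sigmoid}(-\sigma)-1$ satisfies (S2). The softmax denominator $n^{-1}\sum_{b'}e^{\sigma_{bb'}}$ has limit $\mathbb E[e^{Z^\sigma}\mid\mathcal G_b]$, which satisfies (S2) by Jensen's inequality. Means, tempered functions and products with fresh matrices all preserve tightness. By induction, a transformer of any fixed depth is stable at initialization.

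**Training on $n^k$ Samples.** Let $D_{j\mathbf b}$, with $j\in[n]$ and $\mathbf b\in[n]^k$, be i.i.d. centered data with all moments. Give its axes distinct types, different from the neuron type. Take labels produced by a standard program and a tempered loss.

The first layer $n^{-1/2}\sum_jD_{j\mathbf b}U_{ij}$ is a MatMul in which $D$ plays the role of $W$. So is its update $n^{1/2-k}\sum_{\mathbf b}D_{j\mathbf b}\delta_{i\mathbf b}$, where $\delta$ is the backpropagated signal.

In the maximal update parametrization [20], a hidden matrix has the form $n^{-1/2}W+n^{-1}\Delta$. Here $\Delta$ is an entrywise tempered function of the past gradients $n^{-k}\sum_{\mathbf b}\delta_{i\mathbf b}x_{j\mathbf b}$. This covers gradient descent, and Adam with its regularizer inside the square root. Applying such a matrix or its transpose uses MatMul, Nonlin and Mean, and the readout is a Mean. Any fixed number of training steps is therefore a standard program, and Theorem 5.4(c) applies to its losses.

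## B Theoretical Tools

### B.1 Calculus on an Index Set of Poisson Size

Throughout, $\lambda\ge1$ and $\epsilon=\lambda^{-1/2}$. Limits are taken as $\epsilon\to0$.

**Definition B.1.** A *statistic* with finite root set $R\subset\mathbb N$ is a family of random variables $X(\lambda,A)$, indexed by finite $A\subset\mathbb N\setminus R$, with these properties.

- $X(\lambda,A)$ is a function of the seed entries whose indices all lie in $R\cup A$.
- Relabelling the seeds by a permutation $\sigma$ that fixes $R$ pointwise turns $X(\lambda,A)$ into $X(\lambda,\sigma A)$.
- $X$ is smooth in $\lambda$ with values in each $L^p$. The norm of each derivative is at most polynomial in $|A|$, locally uniformly in $\lambda$.

The last property is preserved by every operation below and justifies differentiating Poisson averages. A statistic can be regarded as having extra roots that it ignores, so statistics can be added and multiplied. With $|A_m|=m$, put
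$$\langle X\rangle=\sum_me^{-\lambda}\frac{\lambda^m}{m!}\,\mathbb EX(\lambda,A_m),\qquad\|X\|_p=\langle|X|^p\rangle^{1/p}.$$

If $s$ is not a root of $F$, let $\tau_sF(A)=F(A\cup\{s\})$ and $D_s=\tau_s-1$. These operators add the root $s$. Two operators remove a root $s$ from $X$. The first, $\mathsf E_s$, integrates out all seed entries having $s$ as an index. The second is
$$\Sigma_sX(A)=\sum_{j\in A}X^{s\to j}(A\setminus\{j\}),$$
where $s\to j$ renames the root.

Directly from the definitions, $D$, $\mathsf E$ and $\Sigma$ with different subscripts commute, with the single exception $D_t\Sigma_sX=\Sigma_sD_tX+X^{s\to t}$. Moreover,
$$F\,\mathsf E_sX=\mathsf E_s(FX),\quad F\,\Sigma_sX=\Sigma_s(X\tau_sF),\quad\langle\Sigma_sX\rangle=\lambda\langle X\rangle,\quad\tfrac d{d\lambda}\langle F\rangle=\langle\partial_\lambda F+D_sF\rangle.\tag{1}$$

Define
$$a_s=\epsilon^{-1}D_s,\qquad a_s^*=\epsilon(\Sigma_s-\lambda\mathsf E_s),\qquad\nabla=\lambda\partial_\lambda+\tfrac12(\lambda\mathsf E_s+\Sigma_s)D_s,\qquad\mathsf d=-2\epsilon^{-1}\nabla.$$
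The operator $\nabla$ averages the effect of adding a new index with the effect of each index already present. We will often use $\epsilon^2\Sigma_s=\mathsf E_s+\epsilon a_s^*$.

**Lemma B.2.** *If $s$ is not a root of $F$, then*
$$\langle Fa_s^*X\rangle=\langle Xa_sF\rangle,\qquad a_ta_s^*X=a_s^*a_tX+X^{s\to t},\tag{2}$$
$$Fa_s^*X=a_s^*(FX)+\mathsf E_s(Xa_sF)+\epsilon\,a_s^*(Xa_sF).\tag{3}$$
*The operator $\mathsf d$ commutes with $a_s$, $a_s^*$ and $\mathsf E_s$, and*
$$\mathsf d(\epsilon^kX)=\epsilon^k\mathsf dX+k\epsilon^{k-1}X,\qquad\tfrac d{d\epsilon}\langle X\rangle=\langle\mathsf dX\rangle.\tag{4}$$
*For a vector $X$ of statistics and a tempered $\phi$,*
$$\begin{aligned}a_s\phi(X)&=\phi_1(X,a_sX,\epsilon),\\ \mathsf d\phi(X)&=\phi'(X)[\mathsf dX]+a_s^*\phi_2(X,a_sX,\epsilon)+\mathsf E_s\phi_3(X,a_sX,\epsilon).\end{aligned}\tag{5}$$
*Here $\phi_j(x,h,\epsilon)=\int_0^1\rho_j(t)\,\phi^{(j)}(x+t\epsilon h)[h,\dots,h]\,dt$, with $\rho_1=1$, $\rho_2=t$ and $\rho_3=t(1-t)$. These functions are tempered.*

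*Proof.* Identity (3) follows from (1) and $\tau_s=1+\epsilon a_s$. Since $\langle a_s^*\,\cdot\,\rangle=0$, averaging (3) gives the first part of (2). The second part is the commutation rule, and (4) follows from (1).

The commutation rule also gives
$$\nabla D_t=D_t\nabla-\tfrac12D_t,\qquad\nabla\Sigma_t=\Sigma_t\nabla+\tfrac12(\lambda\mathsf E_t+\Sigma_t),\qquad\nabla\mathsf E_t=\mathsf E_t\nabla.$$
Use $\nabla(\lambda^cX)=\lambda^c(\nabla+c)X$. The extra terms then cancel for both $\lambda^{1/2}D_t$ and $\lambda^{-1/2}\Sigma_t-\lambda^{1/2}\mathsf E_t$. So $\nabla$ and $\mathsf d$ commute with $a_t$ and $a_t^*$.

The first formula in (5) is the fundamental theorem of calculus. For the second, define $\tilde\phi_2$ like $\phi_2$ but with weight $1-t$. Taylor's formula at the two endpoints gives
$$D_s\phi(X)=\phi'(X)[D_sX]+\epsilon^2\tilde\phi_2=\phi'(\tau_sX)[D_sX]-\epsilon^2\phi_2.$$
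Apply $\lambda\mathsf E_s$ to the first expression and $\Sigma_s$ to the second. By (1),
$$\nabla\phi(X)=\phi'(X)[\nabla X]+\tfrac12\mathsf E_s(\tilde\phi_2-\phi_2)-\tfrac\epsilon2a_s^*\phi_2.$$
Integration by parts in $t$ gives $\tilde\phi_2-\phi_2=-\epsilon\phi_3$. Multiplying by $-2/\epsilon$ finishes the proof. ∎

No negative power of $\epsilon$ appears in (5). For a product, it reads
$$a_s(XY)=Xa_sY+Ya_sX+\epsilon\,a_sX\,a_sY,\qquad\mathsf d(XY)=X\mathsf dY+Y\mathsf dX+a_s^*(a_sX\,a_sY).\tag{6}$$

### B.2 The Algebra of Smooth Statistics

Write $a^r$ for $r$ applications of $a$ with new roots. Let $\mathcal A_0$ consist of the statistics with $\sup_\lambda\|a^rX\|_p<\infty$ for all $r$ and $p$. Let $\mathcal A_m$ consist of those with $\mathsf d^jX\in\mathcal A_0$ for all $j\le m$, and put $\mathcal A=\bigcap_m\mathcal A_m$.

**Lemma B.3.** *Each $\mathcal A_m$, and hence $\mathcal A$, contains $\epsilon$ and every function of the seeds on $R$ that has all moments. It is closed under $a_s$, $a_s^*$, $\mathsf E_s$ and tempered functions.*

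*Proof.* Functions of the seeds on $R$ are killed by $a$ and $\mathsf d$. Also $a\epsilon=0$ and $\mathsf d\epsilon=1$.

Consider first $m=0$. Closure under $a_s$ is immediate, and closure under $\mathsf E_s$ is Jensen's inequality. Iterating the first formula in (5) handles tempered functions.

For $a^*$, we claim that $\langle F\prod_{l=1}^qa^*_{s_l}X^l\rangle$ is bounded whenever $F,X^1,\dots,X^q\in\mathcal A_0$. Move $a^*_{s_1}$ onto the other factors by (2), and expand with (6) and (2). The result is a finite sum of averages of the same form with at most $q-1$ starred factors. The claim follows by induction on $q$. Thus $\|a^*X\|_q$ is bounded for even $q$. By (2), $a^ra^*X$ equals $a^*a^rX$ plus $r$ renamed copies of $a^{r-1}X$. So $a^*X\in\mathcal A_0$.

For general $m$, the three operators commute with $\mathsf d$. If $X\in\mathcal A_{m+1}$, the second formula in (5) and induction on $m$ give $\mathsf d\phi(X)\in\mathcal A_m$. ∎

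By (4), the average of an element of $\mathcal A$ has bounded $\epsilon$-derivatives of all orders. It therefore has a Taylor expansion at $\epsilon=0$.

### B.3 The Gap Theorem

**Theorem B.4.** *If $X\in\mathcal A$ and $\|X\|_2\to0$, then $\epsilon^{-1}X\in\mathcal A$.*

*Proof.* Fix $m\ge0$. By (4),
$$Y:=\epsilon^{m+1}\mathsf d^m(\epsilon^{-1}X)=\sum_{j=0}^m(-1)^{m-j}\frac{m!}{j!}\epsilon^j\mathsf d^jX,\qquad\mathsf dY=\epsilon^m\mathsf d^{m+1}X.$$
Put $Y_r=a^rY\in\mathcal A$. We must show that $\|Y_r\|_p=O(\epsilon^{m+1})$ for all $r$ and all even $p\ge4$.

We have $\|Y_0\|_2\to0$, and $\|Y_{r+1}\|_2^2=\langle Y_r\,a_s^*a_sY_r\rangle\le C\|Y_r\|_2$. So $\|Y_r\|_2\to0$ for every $r$. Since all higher norms are bounded, $\|Y_r\|_p\to0$ too.

Apply (4) and (5) with $\phi(x)=x^p$. The starred term averages to zero, and $|\phi_3(x,h,\epsilon)|\le C(|x|^p+|h|^p)$. Also $\|\mathsf dY_r\|_p\le C\epsilon^m$. Therefore
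$$\Big|\frac d{d\epsilon}\|Y_r\|_p^p\Big|\le C\epsilon^m\|Y_r\|_p^{p-1}+C\|Y_r\|_p^p+C\|Y_{r+1}\|_p^p.$$
Let $y_r(\epsilon)$ be the supremum of $\|Y_r\|_p$ over $(0,\epsilon]$. Integrating from zero gives
$$y_r^p\le C\epsilon^{m+1}y_r^{p-1}+C\epsilon\,(y_r^p+y_{r+1}^p).$$
By Young's inequality,
$$y_r\le C\epsilon^{m+1}+C\epsilon^{1/p}(y_r+y_{r+1}),$$
with constants that may depend on $r$. Start from $y_r=O(1)$ for all $r$, and apply this inequality $p(m+1)$ times. The result is $y_r=O(\epsilon^{m+1})$ for all $r$. ∎

### B.4 Identifying the Limit

**Proposition B.5.** *There is a linear map $X\mapsto Z^X$ on $\mathcal A$, with $Z^X\in L^2(\mathcal G_R)$ when $X$ has root set $R$, such that finitely many statistics converge jointly in law under $\langle\cdot\rangle$ to their images. It satisfies*
$$Z^{\phi(X)}=\phi(Z^X),\quad Z^{\epsilon X}=0,\quad Z^{\mathsf E_sX}=\mathbb E[Z^X\mid\mathcal G_{R\setminus\{s\}}],\quad Z^{a_sX}=\mathring a_sZ^X,\quad Z^{a_s^*X}=\mathring a_s^*Z^X.$$

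*Proof.* Name the inner vertices of a diagram $\alpha$ by new roots $\mathbf s$, and put $P_\alpha=a^*_{\mathbf s}h_\alpha$. Then $P_\alpha\in\mathcal A$ and $\mathsf dP_\alpha=0$. By (2), $a_s$ and $a_s^*$ act on the $P_\alpha$ exactly as $\mathring a_s$ and $\mathring a_s^*$ act on the $Q_\alpha$.

*Orthogonality.* We have $\langle P_\alpha P_\beta\rangle=\langle h_\alpha\,a_{\mathbf s}P_\beta\rangle$. By (2) and $ah=0$, this vanishes unless $\alpha$ and $\beta$ have equally many inner vertices. In that case it counts the isomorphisms between them. So $\langle P_\alpha P_\beta\rangle=\mathbb EQ_\alpha Q_\beta$ for every $\lambda$.

*Completeness.* Fix $\lambda$. Let $X$ have the first two properties of Definition B.1, with $\|X\|_2<\infty$, and suppose it is orthogonal to every $P_\alpha$ with roots in $R$. Each $\mathsf E_sh_\alpha$ is $h_\alpha$ or $0$, so $X$ is also orthogonal to every $\Sigma_{\mathbf s}h_\alpha$.

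Put $b_k=\mathbb E[X(A_k\cup\mathbf s)h_\alpha]$. Adding $j$ isolated inner vertices to $\alpha$ and using (1) gives $\sum_kb_{k+j}\lambda^k/k!=0$ for all $j\geq0$. Since $b_k^2\le C(k+|\mathbf s|)!$, the function $\sum_kb_kz^k/k!$ is entire. All its derivatives vanish at $\lambda$, so $b_0=0$. The $h_\alpha$ span the square-integrable functions of the seeds on $R\cup\mathbf s$. Hence $X(\mathbf s)=0$ for every $\mathbf s$.

*Convergence of coefficients.* For $X\in\mathcal A$, (4) and (6) give $\frac d{d\epsilon}\langle XP_\alpha\rangle=\langle P_\alpha\mathsf dX\rangle$. By Parseval's identity,
$$\epsilon\mapsto\sum_\alpha\frac{\langle XP_\alpha\rangle}{|\mathrm{Aut}\,\alpha|}\,Q_\alpha$$
is a Lipschitz curve in $L^2(\mathcal G_R)$. Let $Z^X$ be its limit at zero. If $\alpha$ uses the root $s$, then $\mathsf E_sP_\alpha=0$. This gives the rule for $\mathsf E_s$ and shows that enlarging $R$ does not change $Z^X$. The rules for $a_s$ and $a_s^*$ follow coefficientwise from (2).

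*Convergence in law.* Let $\gamma$ be connected, and work modulo $\epsilon\mathcal A$. Iterating (3), and then using (2), gives
$$P_\gamma P_\alpha\equiv\sum_\mu a^*_{\text{unmatched}}\,\mathsf E_{\text{matched}}(h_\gamma h_\alpha).$$
Here $\mu$ runs over partial matchings between the inner vertices of $\gamma$ and those of $\alpha$, and matched vertices are identified.

A term vanishes unless every edge through a matched vertex has the same multiplicity in both diagrams. All inner vertices of such an edge are then matched. Since $\gamma$ is connected, $\mu$ is either empty or an isomorphism of $\gamma$ onto a component of $\alpha$. Therefore
$$P_\gamma P_\alpha\equiv P_{\alpha+\gamma}+k_\gamma|\mathrm{Aut}\,\gamma|\,P_{\alpha-\gamma},$$
where $\pm\gamma$ adds or removes a component. This is the recursion for Wick powers. So, modulo $\epsilon\mathcal A$, $P_\alpha$ is the same polynomial in the seeds and the $P_\gamma$ that $Q_\alpha$ is in the seeds and the $G_\gamma$.

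If $f$ is a bounded function of the seeds on $R$ and $\alpha$ has an inner vertex, then $\langle fP_\alpha\rangle=0$. By the method of moments, these seeds and the $P_\gamma$ converge jointly to the seeds and the $G_\gamma$. Hence the $P_\alpha$ converge jointly to the $Q_\alpha$. Truncating the expansions, whose coefficients converge in $\ell^2$, extends this to finitely many elements of $\mathcal A$.

Finally, apply joint convergence to $(X,\phi(X))$ to get $Z^{\phi(X)}=\phi(Z^X)$. The rule $Z^{\epsilon X}=0$ is clear. ∎

### B.5 Returning to a Fixed Size

Call a statistic *static* if it does not depend on $\lambda$, and let $\mathcal S$ be the set of static elements of $\mathcal A$. For a root set $R$, put $n=\max(1,|R|+|A|)$ and $u=\epsilon^2n$.

**Lemma B.6.** *For real $c$, we have $u^c\in\mathcal A$ with limit $1$. Consequently $n^{-1/2}\in\mathcal S$, and $\mathcal S$ is closed under $n^{-1}\Sigma_s=u^{-1}(\mathsf E_s+\epsilon a_s^*)$. If $X\in\mathcal S$ and $Z^X=0$, then $\sqrt nX\in\mathcal S$, with limit $Z^{\mathsf dX}$.*

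*Proof.* The statistic $u_0=\epsilon^2(|R|+|A|)=1+\epsilon a_s^*1+\epsilon^2|R|$ lies in $\mathcal A$. Choose a tempered $\chi$ equal to $x^c$ on $[1/2,\infty)$. The difference $u^c-\chi(u_0)$ is a function of $\lambda$ and $|A|$ that vanishes for $|A|\ge\lambda/2$. After applying $a^r\mathsf d^m$, it vanishes for $|A|>\lambda/2+m$ and is polynomially bounded in $\lambda$. By the Poisson lower tail, the difference lies in $\epsilon^k\mathcal A$ for every $k$.

For the last claim, Theorem B.4 gives $X=\epsilon Y$ with $Y\in\mathcal A$. Then $\sqrt nX=u^{1/2}Y$, and $\mathsf dX=Y+\epsilon\,\mathsf dY$. ∎

**Lemma B.7.** *For $X\in\mathcal S$, the expectation $\mathbb EX(A)$ has a complete asymptotic expansion in nonnegative powers of $n^{-1/2}$, with constant term $\mathbb EZ^X$.*

*Proof.* Put $f(m)=\mathbb EX(A_m)$ and $g(\lambda)=\langle X\rangle$. The operator
$$\mathsf L=\partial_\lambda+\mathsf E_sD_s=-\tfrac12\epsilon^2(\epsilon\,\mathsf d+a_s^*a_s)$$
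maps $\epsilon^k\mathcal A$ into $\epsilon^{k+2}\mathcal A$. So $g^{(r)}=\langle\mathsf L^rX\rangle$ is $\epsilon^{2r}$ times a function with a Taylor expansion in $\epsilon$. Since $X$ is static, $\mathbb E\,\mathsf L^rX(A_m)$ is the $r$th forward difference $\Delta^rf(m)$.

The Charlier polynomials are defined by $\sum_rC_r(m;\lambda)z^r/r!=(1+z)^me^{-\lambda z}$. They form an orthogonal basis of $L^2(\mathrm{Poisson}(\lambda))$ with squared norms $r!\lambda^r$, and in this basis $f=\sum_rg^{(r)}(\lambda)C_r/r!$. By Parseval's identity for $\Delta^Mf$, the tail $r\ge M$ has squared norm
$$\sum_{r\ge M}\frac{\lambda^rg^{(r)}(\lambda)^2}{r!}\le\lambda^M\|\Delta^Mf\|^2_{L^2(\mathrm{Poisson}(\lambda))}\le\lambda^M\|\mathsf L^MX\|_2^2=O(\lambda^{-M}).$$
Take $\lambda=m$. The Poisson weight of the point $m$ is then at least a constant times $m^{-1/2}$, so
$$f(m)=\sum_{r<M}\frac{g^{(r)}(m)\,C_r(m;m)}{r!}+O(m^{1/4-M/2}).$$
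By the generating function, $C_r(m;m)$ is a polynomial in $m$ of degree at most $r/2$. This gives the expansion, and only $r=0$ contributes to its constant term. Finally substitute $m=n-|R|$. ∎

Applying the lemma to tempered functions shows that elements of $\mathcal S$ converge jointly to their limits, in law and with all moments, as $|A|\to\infty$.

### B.6 Division

Call a static $F$ *negligible* if $\mathbb E|F(A)|^p=O(|A|^{-M})$ for all $p\ge1$ and all $M$. This property is preserved by $D$, $\mathsf E$, $\Sigma$ and multiplication by static statistics. Let $\mathcal I$ be the span of the $\epsilon^kF$ with $k\in\mathbb Z$ and $F$ negligible. Then $\mathcal I$ is closed under $a$ and $\mathsf d$, and its elements are $O(\epsilon^M)$ in every norm $\|\cdot\|_p$. Hence $\mathcal I\subset\mathcal A$.

**Lemma B.8.** *Let $X\in\mathcal S$, and suppose $1/Z^X$ has all moments. Put $Y=X^{-1}1\{|X|\ge1/n\}$. Then $F=XY-1$ is negligible, $Y\in\mathcal S$, and $Z^Y=1/Z^X$.*

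*Proof.* We first bound $\omega(t)=\sup_{\epsilon\le t^4}\langle1\{|X|\le t\}\rangle$. Take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $t\le1/3$. The limit of $\langle\chi(X/t)\rangle$ is $O(t^M)$ for every $M$. By (5), its $\epsilon$-derivative is bounded in absolute value by
$$Ct^{-3}\big\langle(|\mathsf dX|+|a_sX|^3)\,1\{|X|\le2t+\epsilon|a_sX|\}\big\rangle.$$
For $\epsilon\le t^4$, this event implies $|X|\le3t$ or $|a_sX|>t^{-3}$. Hölder's inequality and integration in $\epsilon$ give, for every $\kappa\in(0,1)$ and every $M$,
$$\omega(t)\le Ct^M+Ct\,(\omega(3t)+t^M)^\kappa.$$
If $\omega(t)=O(t^b)$, then choosing $\kappa$ close to $1$ gives $\omega(t)=O(t^{b+1/2})$. Starting from $b=0$, we obtain $\omega(t)=O(t^M)$ for every $M$.

Take $t=\epsilon^{1/4}$ and $\lambda=|A|$, and divide by the Poisson weight of $|A|$. This shows that $F$ is negligible. Moreover each $\|Y\|_p$ is bounded: use $\omega$ on dyadic ranges of $|X|>\epsilon^{1/4}$, and use $|Y|\le n$ on the complement.

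From $XY=1+F$, its image under $\tau_s$, and (6), we obtain modulo $\mathcal I$
$$a_sY\equiv-Y\,\tau_sY\,a_sX,\qquad\mathsf dY\equiv-Y^2\mathsf dX-Y\,a_s^*(a_sX\,a_sY).\tag{7}$$
The omitted terms are $\epsilon^{-1}(Y\tau_sF-F\tau_sY)$ and $Y\mathsf dF-F\mathsf dY$. They lie in $\mathcal I$, because $\mathsf d$ of a static statistic is a sum of powers of $\epsilon$ times static statistics.

By (1), $\|\tau_sY\|_p^p=\langle\lambda^{-1}|A|\,|Y|^p\rangle$. So all iterated shifts of $Y$ have bounded norms. By (6) and (7), the algebra generated by these shifts and $\mathcal A_0$ is closed under $a$. Hence $Y\in\mathcal A_0$. The second formula in (7) shows that $Y\in\mathcal A_m$ implies $Y\in\mathcal A_{m+1}$. Finally, $Z^XZ^Y=1$. ∎

## C Proof of the EINSOR Master Theorem

**Entries as Statistics.** A program can be run on any finite index set. For finite $R$ containing the indices of $\mathbf i$, let $X^R_{\mathbf i}(A)$ be the entry obtained on $R\cup A$. This is a static statistic, and the original entry is $X^R_{\mathbf i}([n]\setminus R)$. We have $X^{R\cup\{s\}}=\tau_sX^R$, and a Sum line reads
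$$Y^R_{\mathbf i}=\sum_{j\in R}X^R_{\mathbf ij}+\Sigma_sX^{R\cup\{s\}}_{\mathbf is}.\tag{8}$$

**The Induction Hypothesis.** In this section, $O(\cdot)$ refers to every $L^p$ norm at fixed $|A|$. By Lemma B.7, elements of $\mathcal S$ are $O(1)$. Call a static $X$ *expandable* if for every $M>0$ it can be written as
$$X=\sum_\nu n^{-\nu}X_\nu+O(n^{-M}),\qquad X_\nu\in\mathcal S,\tag{9}$$
with finitely many $\nu\in\Gamma$. We will show that every $X^R_{\mathbf i}$ is expandable.

**Leading Terms.** Suppose the smallest exponent $\nu$ in (9) is below $M$ and $Z^{X_\nu}=0$. Lemma B.6 lets us rewrite that term as $n^{-\nu-1/2}(\sqrt nX_\nu)$. After finitely many such steps, merging equal exponents, either all exponents are at least $M$ or the leading coefficient has a nonzero limit.

An expandable $X$ is therefore either negligible, or satisfies $n^\nu X=X_\nu+O(n^{-\delta})$ with $\delta>0$ and $Z^{X_\nu}\ne0$. By Lemma B.7 this is the dichotomy in (a). The two cases clearly exclude each other.

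If $X$ is tight, its leading exponent cannot be negative. Thus $X=X_0+\Delta$, where $X_0\in\mathcal S$ and $\Delta=O(n^{-\delta})$ is expandable. Define $Z^X=Z^{X_0}$. By Lemma B.7 this does not depend on the expansion. Since $\tau_s=1+\epsilon a_s$, the limit of an entry does not depend on $R$ either.

**Inductive Step.** Input entries lie in $\mathcal S$. Scale lines and polynomials preserve expandability, since $M$ in (9) is arbitrary. So do Sum lines, by (8) and Lemma B.6. Here we use that powers of $n$ pass through $\Sigma_s$, and that remainders lose at most a factor $n$.

For a non-polynomial $\phi$, (S1) lets us write the vector of arguments as $X_0+\Delta$. Taylor's formula gives
$$\phi(X)=\sum_{k<m}\frac1{k!}\phi^{(k)}(X_0)[\Delta,\dots,\Delta]+O(n^{-m\delta}).$$
By Lemma B.3 the derivatives at $X_0$ lie in $\mathcal S$. So $\phi(X)$ is expandable, with limit $\phi(Z^X)$.

For Inverse, write $X=X_0+\Delta$. By (S2), Lemma B.8 applies to $X_0$ and provides $Y_0\in\mathcal S$. Outside an event of probability $O(n^{-M})$ for every $M$, we have
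$$X_0Y_0=1,\qquad|Y_0|\le n/2,\qquad|Y_0\Delta|\le1/2.$$
There $|X|\ge1/n$, and the output is $Y_0/(1+Y_0\Delta)$. The output is always bounded by $n$, so it equals $\sum_{k<m}Y_0(-Y_0\Delta)^k+O(n^{-m\delta})$. It is expandable, with limit $1/Z^X$. Symmetry and a union bound over polynomially many entries give the claim about the cutoff in Section 4. This completes the induction.

**Conclusion.** Part (a) is proved. For (b), use a common root set. The Taylor argument shows that $\psi(X^1,\dots,X^m)$ is expandable with nonnegative exponents, and Lemma B.7 expands the expectation of each coefficient.

Take $R$ to be the set of roots of $\gamma$. Then $S_\gamma=u^{-m/2}P_\gamma$, because $\mathsf E_sh_\gamma=0$ for each inner vertex $s$. So its limit is $G_\gamma$. For $X\in\mathcal S$,
$$\langle XP_{\alpha+\bullet}\rangle=\langle P_\alpha\,\mathsf E_sa_sX\rangle=\epsilon^{-1}\langle P_\alpha\,\mathsf LX\rangle=O(\epsilon),$$
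so $Z^X$ does not involve $G_\bullet$. The rule for means in (c) follows from (8), Lemma B.6 and Proposition B.5. ∎

**Remark C.1 (Computing through a Scale line).** The information to carry along a program is the sequence $(Z^{\mathsf d^mX})_{m\ge0}$. Formulas (5), (7), (8) and Proposition B.5 propagate it through Nonlin, Inverse and Sum. When $Z^X=0$, formula (4) gives l'Hôpital's rule
$$Z^{\mathsf d^m(X/\epsilon)}=\frac{Z^{\mathsf d^{m+1}X}}{m+1}.$$
Each limit requires only finitely many applications of these rules.

For example, let $W$ and $D$ be seeds, $g=n^{-1/2}WD$, $\phi$ odd, and $b\ne b'$. Consider $n^{-1/2}\sum_i\phi(g_{ib})\phi(g_{ib'})$, and use $\epsilon\Sigma_i=a_i^*+\epsilon^{-1}\mathsf E_i$. The first part tends to a centered Gaussian with variance $(\mathbb E\phi^2)^2$. In the second part, only the starred term of (5) survives. It contributes $(\mathbb E\phi')^2$ times the limit of $n^{-1/2}\sum_jD_{jb}D_{jb'}$. This is the entrywise form of the Gaussian equivalence behind [14].

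## D Proof of the Master Theorem for Standard Programs

**Counting Free Components.** Let $\mathcal F_j$ be the closed span of the $Q_\alpha$ with at most $j$ free components. Thus $\mathcal F_0$ consists of the square-integrable functions of the seeds and the non-free $G_\gamma$. The elements of $\mathcal F_1$ are affine in the free $G_\gamma$, with coefficients in $\mathcal F_0$.

Conditioning on $\mathcal G_R$ deletes terms, and $\mathring a_s$ breaks a component into pieces that touch $s$. Neither creates a free component. The operator $\mathring a_s^*$ merges the components touching $s$, so it creates at most one. Define
$$\mathcal C=\{X\in\mathcal A:\ Z^X\in\mathcal F_0,\ Z^{\mathsf dX}\in\mathcal F_1\}.$$
By (4), (5) and (7), $\mathcal C$ is closed under $a_s$, $\mathsf E_s$, $\epsilon a_s^*$, tempered functions and the inversion of Lemma B.8. It contains Input entries and $\epsilon$. By the proof of Lemma B.6 it also contains all powers of $u$.

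We show by induction that every $X^R_{\mathbf i}$ lies in $\mathcal C$. By these closure properties and (8), only MatMul needs an argument.

**MatMul with Distinct Indices.** Suppose the indices in $\mathbf i$ are distinct and absent from $\mathbf b$. Split the sum over $\mathbf j$ according to which coordinates equal which roots, and which of the other coordinates coincide. A pattern with $\ell'$ distinct values outside $R$, named $\mathbf s$, contributes
$$u^{-c}\epsilon^{2c}\,\Sigma_{\mathbf s}\big(W_{\mathbf{ij}}X^{R\cup\mathbf s}_{\mathbf{jb}}\big).$$
Let $I$ be the set of indices of $\mathbf i$ absent from $\mathbf j$, so that $|I|\ge k-(\ell-\ell')$. With $X'=X^{(R\setminus I)\cup\mathbf s}_{\mathbf{jb}}$, we have
$$X^{R\cup\mathbf s}_{\mathbf{jb}}=\tau_IX'=\sum_{J\subseteq I}\epsilon^{|J|}a_JX'.$$

The term $J=I$ contributes
$$u^{-c}\,\epsilon^{2c+|I|-2\ell'}\prod_{s\in\mathbf s}(\mathsf E_s+\epsilon a_s^*)\,(W_{\mathbf{ij}}\,a_IX').$$
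Since $2c\ge2\ell-k$, the exponent of $\epsilon$ is an integer that is at least $\ell-\ell'$. So this term lies in $\mathcal C$. The exponent is zero exactly when $\ell'=\ell\ge k$, and then the limit is $\dot Z$.

For $J\ne I$, the statistic $F=a_JX'$ ignores some index of $\mathbf i$, so it does not involve $\xi_{\mathbf{ij}}$. Since $w$ is centered, $\mathsf E_s(W_{\mathbf{ij}}F)=0$ for each $s\in\mathbf s$. The contribution is therefore
$$u^{-c}\,\epsilon^{2c-\ell'+|J|}\,a^*_{\mathbf s}(W_{\mathbf{ij}}F).$$
The map $F\mapsto a^*_{\mathbf s}(W_{\mathbf{ij}}F)$ commutes with $\mathsf d$, by (6). It creates no free component in the limit, because the edge $\xi_{\mathbf{ij}}$ joins every vertex of $\mathbf s$ to the roots $\mathbf i$. Since $2c\ge\ell$, this term also lies in $\mathcal C$. Its exponent is zero exactly when $J=\emptyset$ and $\ell'=\ell\le k$, and then the limit is $\hat Z$. This proves the formula in (b).

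**MatMul with Coinciding Indices.** Enlarge $R$ to a set $R'$ with $k$ extra elements. By the condition on types, we can permute $R'$ separately for each type so that the indices of $\mathbf i$ become distinct and absent from $\mathbf b$. The program is equivariant under this relabelling of the seeds. The relabelling commutes with $a$ and $\mathsf d$ and preserves $\langle\cdot\rangle$. It moves only roots, so it also preserves the number of free components. Hence $Y^{R'}\in\mathcal C$, and in particular the entry is tight.

By (8), $Y^R\in n^{m/2}\mathcal S$ for some integer $m\ge0$. If $m>0$, tightness forces the limit of $n^{-m/2}Y^R$ to vanish, and Lemma B.6 lowers $m$ by one. So $Y^R\in\mathcal S$, and the same holds for every root set between $R$ and $R'$.

Now use $Y^{R\cup\{s\}}=Y^R+\epsilon a_sY^R$. Removing a root leaves $Z^Y$ unchanged and changes $Z^{\mathsf dY}$ by $-\mathring a_sZ^Y\in\mathcal F_0$. Thus $Y^R\in\mathcal C$. This completes the induction and proves (a).

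**The Conditional Covariance.** Expand $w=\sum_{r\ge1}w_rh_r$ and $Z^{X_{\mathbf{sb}}}=\sum_\beta c_\beta Q_\beta$. Here $c_\beta\in L^2(\mathcal G_B)$, and $\beta$ ranges over the diagrams with roots in $B\cup\mathbf s$ whose components and core edges all touch $\mathbf s$. Adding the edge $\xi_{\mathbf{is}}$ with multiplicity $r$ and making $\mathbf s$ inner produces a connected diagram $\gamma(\beta,r)$. Hence
$$\hat Z=\sum_{\beta,r}c_\beta\,w_r\,G_{\gamma(\beta,r)}.$$
The added edge is the only one containing $\mathbf i$, so it marks the vertices $\mathbf s$. The diagrams $\gamma(\beta,r)$ are therefore distinct, and $|\mathrm{Aut}\,\gamma(\beta,r)|=|\mathrm{Aut}\,\beta|$. Their Gaussians are independent of $\mathcal G_B$. This gives conditional normality, with covariance
$$\sum_rw_r^2\sum_\beta c_\beta c'_\beta\,|\mathrm{Aut}\,\beta|=\mathbb E[w^2]\;\mathbb E\big[Z^{X_{\mathbf{sb}}}Z^{X'_{\mathbf{sb}'}}\mid\mathcal G_B\big].$$

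**Scalars.** For a scalar $\theta$, take $R=\emptyset$. Every component is then free and every core is empty. So $Z^\theta\in\mathcal F_0$ is a constant $\mathring\theta$, and $Z^{\mathsf d\theta}\in\mathcal F_1$ is an affine function of the $G_\gamma$ with constant coefficients.

By Lemma B.6, $\sqrt n(\theta-\mathring\theta)$ lies in $\mathcal S$ and has limit $Z^{\mathsf d\theta}$. Lemma B.7 then gives the joint central limit theorem with all moments. In particular $\mathbb E|\theta-\mathring\theta|^4=O(n^{-2})$, and the Borel–Cantelli lemma gives almost sure convergence. This proves (c). ∎
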